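# ω-Regular Energy Problems in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular energy problem asks for an infinite run that satisfies a Büchi or parity condition and never overdraws a battery of bounded capacity. Dziadek, Fahrenberg and Schlehuber-Caissier solved such problems in polynomial time for finite weighted automata and for one-clock weighted timed automata without weights on edges. We show that both problems are in AC¹, and hence in space O(log² N), where N is the input size and all numbers are binary. We then allow weights on the edges of the one-clock automaton, a case they left open. This problem is decidable in space O(log³ N) and in quasi-polynomial time. It is in NC² if the number of distinct rates is bounded. Strict guards and Zeno runs are treated exactly.

**Keywords:** energy problem, weighted timed automaton, weak upper bound, Büchi acceptance, parity acceptance, parallel complexity

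## 1 Introduction

An energy problem asks whether a weighted automaton has an infinite run whose accumulated weight never drops below zero. The question goes back to Bouyer et al. [5]. They also proposed a *weak upper bound* $b$, above which energy is lost, as with a full battery. Dziadek, Fahrenberg and Schlehuber-Caissier [9] added generalized Büchi and parity conditions. Their main theorem states that the resulting problem for finite weighted automata is decidable in polynomial time. They carry this over to one-clock weighted timed automata without edge weights, up to an arbitrarily small extra credit when guards are strict. Weighted edges are left open.

With a weak upper bound, charging on one loop may unlock a second loop, which unlocks a third, and so on. The algorithm of [9] discovers these loops one after another. We show that logarithmically many parallel rounds suffice, and that weighted edges can be handled by the same method. The bounds below are for generalized Büchi and parity conditions, a weak upper bound, and binary numbers.

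| Model | In [9] | This paper |
|---|---|---|
| Finite weighted automata | P | AC¹ |
| One clock, no edge weights | P, up to extra credit | AC¹, exact |
| One clock, edge weights, boundedly many rates | open | NC², exact |
| One clock, edge weights | open | space $O(\log^3 N)$, time $N^{O(\log N)}$, exact |

Circuits are logspace-uniform, and $\mathsf{NL}\subseteq\mathsf{AC}^1\subseteq\mathsf{NC}^2\subseteq\mathsf P\cap\mathsf{DSPACE}(\log^2N)$ [20]. The first row contains the problem of deciding whether an acyclic graph with binary weights has a path of at least a given weight, for which we know of no bound better than AC¹.

The closest parallel results have no upper bound on the energy. Coverability for one counter is in NC² by Almagor et al. [1], and in AC¹ by Shakiba, Sinclair-Banks and Zetzsche [15]. There, one positive loop yields unlimited energy, so chains of loops do not arise. Sequential algorithms for reachability with a weak upper bound are given in [8, 12]. One-clock automata with edge weights and no upper bound are solved in exponential time in [4]. The algebraic treatments in [6, 10] also have no upper bound, and [10] obtains exponential time for piecewise affine updates of slope at least one. A weak upper bound produces smaller slopes.

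We therefore work with finite automata whose transitions carry arbitrary monotone piecewise affine updates. We prove that polynomially many transitions and iterated simple loops reach every reachable energy level exactly, and then apply repeated squaring. Several ideas come from earlier work:

- Squaring matrices of piecewise linear bounds is due to Lueker, Megiddo and Ramachandran [14]; see also [1, 15].
- Our analysis of affine loops is in the style of Shostak [16], and a similar progress measure for loop acceleration appears in [3].
- Breakpoints of battery profiles are counted by Baum et al. [2].
- Cutting runs where the battery is empty or full comes from the gas station problem [7, 13].

Section 2 introduces monotone automata, reduces their energy problem to lassos, and states the main theorem. Section 3 translates one-clock automata to monotone automata. Section 4 gives the algorithm and proves the main theorem. Section 5 derives a consequence for several clocks and LTL, and Section 6 concludes.

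**Running example.** A probe has a battery of capacity $b=1$ and works in rounds of one time unit. It first charges at rate 2. At a moment of its choice it transmits, on an edge of weight $-1$. It then charges at rate 1 until the round ends. Starting with energy $x$, it must wait $(1-x)/2$ before transmitting, so it can end the round with at most $(1+x)/2$. The best switching time is in general not a corner point, and the update has slope $1/2$. From $x=0$, the probe can start a round with any energy below 1, but never with 1. Hence we must record whether suprema are attained.

## 2 Energy Problems in Finite Monotone Automata

Fix a rational $b\ge0$ and let $I=[0,b]$. An *initial segment* is a downward closed subset of $I$. A relation $R\subseteq I^2$ is *monotone* if it is upward closed in its first argument and downward closed in its second. We write $R(D)$ for the image of $D$, and $R;R'$ for $R$ followed by $R'$. Let $\mathrm{Id}=\{(x,y)\in I^2\mid y\le x\}$, $R^0=\mathrm{Id}$, and $R^*=\bigcup_{j\ge0}R^j$.

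A finite set $B$ of rationals with $\{0,b\}\subseteq B\subseteq I$ divides $I$ into *cells*: the points of $B$ and the open intervals between them. The *top cell* of a nonempty initial segment is the highest cell that it meets.

**Definition 1.** An *update* is a monotone relation $R$ given by such a set $B$ of *breakpoints* and, for each cell $C$, an inequality with
$$R(x)=\{y\ge0\mid y\prec\lambda x+\mu\}\qquad(x\in C).$$
Here ${\prec}\in\{<,\le\}$, the *slope* $\lambda\ge0$ and the *offset* $\mu$ are rational, and $0\le\lambda x+\mu\le b$ on $C$. On one-point cells we take $\lambda=0$.

The empty value is written $y<0$. On each cell, $R(x)$ is either always empty or never empty. Let $D$ be a nonempty initial segment with supremum $v$, and let $y\prec\lambda x+\mu$ be the inequality on its top cell. By monotonicity,
$$R(D)=\{y\ge0\mid y\prec'\lambda v+\mu\},\tag{1}$$
where $\prec'$ is $<$ if $\lambda>0$ and $v\notin D$, and is $\prec$ otherwise.

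**Definition 2.** A *monotone automaton* $A=(\mathcal M,S,s_0,T)$ has finite sets of colors $\mathcal M$ and states $S$, an initial state $s_0$, and a finite set $T$ of transitions $(s,M,R,s')$, where $M\subseteq\mathcal M$ and $R$ is an update. Such a transition leads from the *configuration* $(s,e)$ to $(s',e')$ if $(e,e')\in R$. The automaton is *integral* if all slopes are 0 or 1 and all breakpoints and offsets are integers.

For a path $\pi$, let $R_\pi$ be the composition of its updates, with $\mathrm{Id}$ for the empty path. Let $\mathrm{Reach}_{pq}$ be the union of $R_\pi$ over all paths from $p$ to $q$.

Acceptance is given by a *generalized Rabin condition*, that is, a list of clauses $(F,G)$ with $F,G\subseteq\mathcal M$. A run is accepted if, for some clause, it sees the colors in $F$ finitely often and every color in $G$ infinitely often. Generalized Büchi and parity conditions are special cases. The *energy problem* for $A$ and an initial credit $c\in\mathbb N$ asks for an accepted infinite run from $(s_0,\min(c,b))$.

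In [9], transitions carry integer weights and $b\in\mathbb N$. A run with weights $w_1,w_2,\dots$ is *feasible* if its *accumulated weights* $e_1=\min(c,b)$, $e_{i+1}=\min(b,e_i+w_i)$ are all non-negative. By induction, this holds iff some sequence in $I$ starts with $\min(c,b)$ and satisfies $e_{i+1}\le e_i+w_i$. Replacing each weight $w$ by the update $\{(x,y)\in I^2\mid y\le x+w\}$ thus gives an equivalent integral automaton.

### Operations on updates

**Lemma 3.** Consider updates with at most $k$ breakpoints each.

1. The composition of two is an update with at most $2k$ breakpoints. Its slopes are products of their slopes.
2. The union of $n$ is an update with at most $n^3k$ breakpoints and no new slopes.
3. The star of one is an update with at most $2k$ breakpoints and slopes in $\{0,1\}$.

All three operations preserve integrality.

*Proof.* (1) For $R;R'$, cut each cell of $R$ of positive slope at the points where $\lambda x+\mu$ is a breakpoint of $R'$. By monotonicity, each breakpoint of $R'$ causes at most one cut in total. On every resulting cell, $R(x)$ is constant or has its supremum in one fixed open cell of $R'$. Formula (1) gives the inequality of the composition.

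(2) Take all breakpoints, and within each resulting interval add the at most $\binom n2$ crossing points of the $n$ lines. On each new cell, one of the inequalities is the weakest throughout.

(3) Add to the breakpoints the isolated solution of $\lambda x+\mu=x$ in each open cell, if there is one, and call the resulting set $B'$. On each open cell of $B'$, either $\lambda x+\mu>x$ throughout or $\lambda x+\mu\le x$ throughout. Call the cell *rising* in the first case.

The set $R^*(x)$ is the least initial segment $D$ with $x\in D$ and $R(D)\subseteq D$. If $x$ lies in an open cell that is not rising, then $D=[0,x]$.

Otherwise, we claim that $v=\sup D$ belongs to $B'$. By (1), $v$ is not in a rising cell. If $v$ were in another open cell, then $x$ would lie to the left of that cell, and $[0,v']$ for a smaller $v'$ in the cell would contradict minimality. This proves the claim. In particular, $D$ contains the whole cell of $x$, so $R^*$ is constant on that cell. It is found by testing the segments $[0,v[$ and $[0,v]$ for $v\in B'$.

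With integral data, all the new breakpoints and offsets are integers. ∎

A breakpoint other than $0$ and $b$ is *superfluous* if one inequality describes $R$ on a neighborhood of it. Deleting the superfluous breakpoints gives the representation with the fewest breakpoints.

### Reduction to lassos

An infinite run need not yield a cycle of configurations. An example is a loop with update $y\le x/2$ that is enabled only for $x>0$. To capture such runs, define
$$R^\sharp=\{(x,y)\in I^2\mid \forall x'\in{]x,b]}\ \exists y'>y:\ (x',y')\in R\}.$$
For $x<b$, let $y\prec\lambda x+\mu$ be the inequality of $R$ immediately to the right of $x$. Then $R^\sharp(x)$ is given by $y\le\lambda x+\mu$ if $\lambda>0$, and by $y<\mu$ if $\lambda=0$. Also $R^\sharp(b)=I$. So $R^\sharp$ is an update with the same breakpoints and no new slopes, and it is integral if $R$ is.

Let $\hat A$ consist of $A$ and a second copy of $A$, with states $s^\sharp$, in which every $R$ is replaced by $R^\sharp$. Add an uncolored transition from each $s$ to $s^\sharp$ with update $y<x$.

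**Lemma 4.** $A$ has an accepted run iff $\hat A$ has a reachable nonempty cycle of configurations whose set of colors satisfies the acceptance condition.

*Proof.* A cycle in the first copy gives a run of $A$ directly. A cycle in the second copy gives an infinite run $(s_i^\sharp,x_i)_{i\ge1}$, entered from a reachable configuration $(s_1,e_1)$ with $e_1>x_1$. By the definition of $R^\sharp$, we can inductively choose $e_i>x_i$ so that $(s_i,e_i)_{i\ge1}$ is a run of $A$ with the same colors.

Conversely, take an accepted run. Let $T_\infty$ be the set of transitions it uses infinitely often, and pass to a suffix that uses no others. Suppose that it visits $(s,e)$, then takes all of $T_\infty$, and then visits $(s,e')$ with $e'\ge e$. Lowering $e'$ to $e$ closes the required cycle.

If this never happens, each energy seen at a state $s$ is strictly larger than all sufficiently late energies at $s$. Hence the energies at $s$ converge to their infimum $\ell_s$, and all of them exceed $\ell_s$. Let $(s,M,R,s')\in T_\infty$ and $x'\in{]\ell_s,b]}$. The run takes this transition from some energy at most $x'$ to an energy above $\ell_{s'}$. Thus $(\ell_s,\ell_{s'})\in R^\sharp$. A closed path using exactly $T_\infty$ therefore gives a cycle through the configurations $(s^\sharp,\ell_s)$. This cycle is reachable by a transition with update $y<x$. ∎

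We can now state the main theorem, which is proved at the end of Section 4.

**Theorem 5.** For monotone automata of size $N$ with generalized Rabin conditions, the energy problem can be decided, and all relations $\mathrm{Reach}_{pq}$ can be computed as updates,

1. in AC¹ if the automaton is integral;
2. in NC² if the number of distinct slopes is bounded by a constant;
3. in space $O(\log^3N)$, and in time $N^{O(\log N)}$, in general.

In particular, the energy Büchi and energy parity problems for finite weighted automata with a weak upper bound are in AC¹.

## 3 Energy Problems for Weighted Timed Automata

**Definition 6.** A *one-clock weighted timed automaton* has a finite set of locations with an initial location, one clock, and for each location $q$ an invariant and a rate $r(q)\in\mathbb Z$. It has finitely many edges $(q,M,g,k,w,q')$, with colors $M$, guard $g$, reset value $k\in\mathbb N\cup\{\bot\}$ and weight $w\in\mathbb Z$. The value $\bot$ means no reset. Guards and invariants are conjunctions of strict or non-strict comparisons of the clock with natural numbers.

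Runs start in the initial location with the clock at 0. They consist of *delays* $d\ge0$, of weight $r(q)d$, and *switches* along edges, of weight $w$, and they respect guards and invariants. Given $c,b\in\mathbb N$, the energy problem asks for a feasible accepted run that is *non-Zeno*, meaning that its delays have an infinite sum. The model of [9] is the case where every edge has weight 0.

### Bounding the clock and excluding Zeno runs

We begin with two logspace transformations, which add only edges of weight 0 or copies of existing edges, and no new rates.

First, we bound the clock as in [9]. Choose an integer $a$ larger than all clock constants. Require the clock to be at most $a+1$ everywhere, and add uncolored loops that reset it from $a+1$ to $a$. No original constraint distinguishes values that are at least $a$, so the answer is unchanged. Every non-Zeno run now contains infinitely many switches.

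Second, we reduce to a Büchi condition with one color. For each clause $(F,G)$, take a copy of the automaton without the edges that have a color in $F$, and degeneralize it with respect to $G$ by the usual counting construction. If $G$ is empty, color all edges of this copy. Runs start in an uncolored copy of the whole automaton and may move to one of the other copies at any time.

Call the result $A$. Its clock constants, together with 0, are the *constants* of $A$. A *region* is an open interval $J={]a,a'[}$ between consecutive constants. Its length $L$ is at least 1.

Split the delays of a non-Zeno run wherever the clock passes a constant. The run then consists of steps taken while the clock stays at a constant, and of infinitely many finite *excursions*. An excursion starts with a positive delay from $a$ and stays in $J$. It ends with a delay that reaches $a'$ (a *crossing*) or with a resetting switch.

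Let $r_{\max}=\max(1,\max_q|r(q)|)$ and $\eta=1/(2r_{\max})$.

**Lemma 7.** For every feasible non-Zeno run there is a feasible run with the same sequence of edges in which infinitely many excursions last at least $\eta$.

*Proof.* Crossings last at least 1, so assume that eventually all excursions end with a reset. The delays in such an excursion can be changed freely, provided that the first stays positive and their sum stays below $L$. Suppose that infinitely many excursions visit a location of non-negative rate while the clock is in their region. Waiting there extends each of them to duration at least $1/2$, at no cost in energy.

Otherwise, pass to a suffix, starting with an excursion, in which all positive delays have rate at most $-1$. Let $e_i$ be its accumulated weights. Since $b$ and the edge weights are integers, a switch either keeps the fractional part of $e_i$ or sets it to 0. A delay $d$ that does not lower $\lfloor e_i\rfloor$ lowers the fractional part by at least $d$. As the delays have an infinite sum, infinitely many of them lower $\lfloor e_i\rfloor$.

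Halve all delays of the suffix. In each excursion containing a delay that lowered $\lfloor e_i\rfloor$, lengthen one such delay by $\eta$. Each excursion now lasts less than $L/2+1/2\le L$, so we still have a run, and infinitely many excursions last at least $\eta$.

Put $\tilde e_i=(e_i+\lfloor e_i\rfloor)/2$, so that $0\le\tilde e_i\le e_i$. A switch of weight $w$ satisfies $\tilde e_{i+1}\le\tilde e_i+w$. An original delay $d$ at rate $r$ satisfies $\tilde e_{i+1}\le\tilde e_i+rd/2$. If it lowered the integer part, then
$$\tilde e_{i+1}\le\tilde e_i+rd/2-1/2\le\tilde e_i+r(d/2+\eta).$$
Hence the $\tilde e_i$ witness that the new run is feasible. ∎

### Pivot abstraction

Add to each location a bit that colored edges set to 1 and other edges leave unchanged. From now on, locations include this bit.

Fix a region $J$ of length $L$. Let $A_J$ be the graph of the locations whose invariant holds on $J$, with the non-resetting edges between them whose guard holds on $J$. A *free run* is a finite sequence of delays and switches in $A_J$, with the clock ignored. It is annotated with energies in $I$ that satisfy $e_{i+1}\le e_i+w_i$ for the weight $w_i$ of each step. Let $Z_{pq}$ be the set of triples $(e,d,e')$ such that $d\le L$ and some free run of duration $d$ leads from $(p,e)$ to $(q,e')$.

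A *pivot* is a pair $(q,0)$ or $(q,b)$. A *block* is a free run with at most two positive delays.

**Lemma 8.** Every free run can be replaced by one with the same endpoints and duration that is a concatenation of blocks meeting at pivots.

*Proof.* Keep the sequence of steps, the endpoints and the duration. Choose the delays and the inner energies so as to maximize the number of zero delays plus the number of inner energies in $\{0,b\}$.

Suppose that three positive delays, with rates $r_1,r_2,r_3$ in this order, have no pivot between the first and the third. Choose a nonzero $(\delta_1,\delta_2,\delta_3)$ with $\sum\delta_i=\sum r_i\delta_i=0$. Add $\tau\delta_i$ to the three delays. Add $\tau r_1\delta_1$ to the energies between the first two, and $\tau(r_1\delta_1+r_2\delta_2)$ to those between the last two. This preserves the duration and the slack of every step inequality.

Increase $\tau$ from 0 until one of the three delays vanishes or a modified energy reaches $0$ or $b$. This happens because some $\delta_i$ is negative, and it contradicts maximality. So cutting at all inner pivots yields blocks. ∎

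Call a set *simple* if it is given as a union of polynomially many projections of polyhedra of the following kind. Each is defined by a bounded number of strict or non-strict linear inequalities in a bounded number of variables. The variables have coefficients in $\{0,\pm1\}\cup\{\pm r(q)\mid q\text{ a location}\}$, and the constant terms are rational. Simplicity is preserved by projections, by boundedly many intersections, and by unions over polynomially many indices.

**Lemma 9.** The sets $Z_{pq}$ are simple and can be computed in NC².

*Proof.* Regard $A_J$ as a finite weighted automaton. Its reachability relations describe the free runs of duration 0. By Theorem 5(1) and Lemma 3, they are integral updates of polynomial size, so they are simple. For fixed locations $u,v$, a block consists of such a run, a delay in $u$, a second such run, a delay in $v$, and a third such run. Hence the triples $(e,d,e')$ of blocks from $p$ to $q$ form a simple set.

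For pivots $P,Q$ and locations $u,v$, let $\Delta$ be the set of durations of these blocks from $P$ to $Q$. If $r(u)$ and $r(v)$ are negative, then $\Delta$ is downward closed in $\mathbb R_{\ge0}$, because delays can be shortened with all energies unchanged. Otherwise $\Delta$ is upward closed, because a delay of non-negative rate can be lengthened. Fourier–Motzkin elimination gives the endpoint of $\Delta$ and tells whether it is attained.

We next compute the set $\Theta_{PQ}$ of durations, up to $L$, of chains of blocks that go from pivot to pivot, starting in $P$ and ending in $Q$. A sum of downward closed sets is downward closed. A sum with an upward closed summand is upward closed. We treat the two cases by two monotone automata over $[0,L]$.

- The first has the pivots as states. Each downward closed $\Delta$ gives a transition with update "$y\le x+d$ for some $d\in\Delta$". The values reachable at $Q$ from $(P,0)$ are exactly the durations, up to $L$, of chains using only such sets.
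- The second has the pivots as states, with a flag that is initially unset and is set when an upward closed $\Delta$ is used. Each $\Delta$ gives a transition with update "$y\le x-d$ for some $d\in\Delta$". From $P$ with value $L$, the value $L-d$ is reachable at $Q$ with the flag set iff $d\le L$ is the duration of a chain using some upward closed set.

Both automata have slopes in $\{0,1\}$. So $\Theta_{PQ}$ is a union of two intervals, computable in NC² by Theorem 5(2).

By Lemma 8, a triple with $d\le L$ is in $Z_{pq}$ iff it comes from a single block, or from a block to some pivot $P$, a duration in $\Theta_{PQ}$, and a block from $Q$. This describes a simple set. ∎

The *pivot abstraction* $\mathrm{pa}(A)$ is a monotone automaton over $I$. Its states are the pairs $(q,a)$ such that the constant $a$ satisfies the invariant of $q$. It has two colors $m$ and $m_z$, both required infinitely often. Its transitions are the following, whenever both ends are states.

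- **Switches.** An edge from $q$ to $q'$ of weight $w$ whose guard holds at $a$ leads from $(q,a)$ to $(q',a)$, or to $(q',k)$ if it resets the clock to $k$. Its update is $y\le x+w$.
- **Acceptance.** A transition with update $\mathrm{Id}$ and color $m$ changes the bit of the location from 1 to 0.
- **Crossings.** For $J={]a,a'[}$ and $p,q$ in $A_J$, we go from $(p,a)$ to $(q,a')$ with color $m_z$. The relation holds of $(x,y)$ if, for some $e,e'\in I$ and $d_1,d_3>0$, $d_2\ge0$ with $d_1+d_2+d_3=L$,
$$e\le x+r(p)d_1,\qquad(e,d_2,e')\in Z_{pq},\qquad y\le e'+r(q)d_3.$$
- **Resets.** Let an edge from $q$ to $q'$ have weight $w$, a guard that holds on $J$, and reset value $k\in\mathbb N$. We go from $(p,a)$ to $(q',k)$. The relation holds of $(x,y)$ if, for some $e,e'\in I$ and $d_1>0$, $d_2\ge0$ with $d_1+d_2<L$,
$$e\le x+r(p)d_1,\qquad(e,d_2,e')\in Z_{pq},\qquad y\le e'+w.$$
A second copy of this transition also requires $d_1+d_2\ge\eta$ and has color $m_z$.

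The last two kinds of relation are simple, and we use one transition for each of their polyhedra. The projection of each polyhedron is monotone, because $x$ and $y$ occur only in the displayed inequalities and the bounds $x,y\in I$. It is defined by boundedly many inequalities, so it is an update with boundedly many breakpoints.

**Lemma 10.** $A$ has a feasible accepted non-Zeno run iff $\mathrm{pa}(A)$ has an accepted run from $((q_0,0),\min(c,b))$, where $q_0$ is the initial location with bit 0.

*Proof.* Given a run of $A$, apply Lemma 7. Each excursion matches a crossing or a reset transition; a crossing made of a single delay is first split in two. Infinitely many excursions match a transition colored $m_z$. Clear the bit whenever it is set and the clock is at a constant. Then $m$ is seen infinitely often too.

Conversely, expand each transition of a run of $\mathrm{pa}(A)$ into the steps that witness it. The strict inequalities on the delays keep the clock inside $J$ during the free run, so the result is a feasible run of $A$. A colored edge occurs between any two occurrences of $m$. Each occurrence of $m_z$ accounts for at least $\eta$ time units. ∎

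**Theorem 11.** The energy problem for one-clock weighted timed automata with a weak upper bound and a generalized Rabin condition is

1. in AC¹ if all edge weights are 0;
2. in NC² if the number of distinct rates is bounded by a constant;
3. decidable in space $O(\log^3N)$, and in time $N^{O(\log N)}$, in general.

*Proof.* By Lemma 9 and Fourier–Motzkin elimination in bounded dimension, $\mathrm{pa}(A)$ has polynomial size and is computable in NC². Lemma 10 and Theorem 5(3) give (3).

In the inequalities produced by the elimination, the coefficients of the variables depend only on the original coefficients, and not on the constant terms. Boundedly many rates allow only boundedly many coefficient matrices, and hence boundedly many slopes. So (2) follows from Theorem 5(2).

For (1), we compute $Z_{pq}$ directly. It is empty if $A_J$ has no path from $p$ to $q$. Otherwise let $u$ have maximal rate among the locations on such paths. Then $Z_{pq}$ is given by $e'\le e+r(u)d$. This inequality is necessary, by summing the step inequalities, and sufficient, by waiting only in $u$.

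Each crossing or reset relation is now the projection of one bounded polyhedron. If it is nonempty, its closure is obtained by making all inequalities non-strict. Since $r(u)\ge r(p),r(q)$, this closure is $\{(x,y)\in I^2\mid y\le x+h\}$ for some $h\in\{0,r(u)\eta,r(u)L\}$. The relation is its closure with some faces removed. Thus $\mathrm{pa}(A)$ becomes integral when all energies are multiplied by $2r_{\max}$. The construction needs only graph reachability and logspace computation, so it is in AC¹. Theorem 5(1) applies. ∎

**Running example.** For the probe, the pivot is the moment of transmission. The best crossing goes from energy $x$ to the pivot with a full battery, and on from the pivot with an empty one. Eliminating the delays gives $y\le(1+x)/2$. The star of this update is $y<1$ for $x<1$, and $y\le1$ for $x=1$.

## 4 Algorithm

We now prove Theorem 5. Let $A$ be a monotone automaton with $n$ states. We use matrices of monotone relations, with the product
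$$(XY)_{pq}=\bigcup_s X_{ps};Y_{sq}.$$

### Bounding the number of rounds

Let $B$, of size $k$, be the set of all breakpoints of $A$, and represent every update of $A$ over the cells of $B$.

**Proposition 12.** Let $Y$ be a matrix of monotone relations with $Y_{pq}\subseteq\mathrm{Reach}_{pq}$. Suppose that $Y_{pq}$ contains the update of each transition from $p$ to $q$, and that $Y_{qq}$ contains $\mathrm{Id}$ and $R_\beta^*$ for each simple cycle $\beta$ at $q$. Then $Y^K=\mathrm{Reach}$ for all $K\ge(2kn+1)(4n+1)$.

*Proof.* Fix a configuration $(p_0,x_0)$ and put $D^j_s=Y^j_{p_0s}(x_0)$. These initial segments grow with $j$. The *type* of a family $(D_s)_{s\in S}$ records, for each $s$, the top cell of $D_s$ or that $D_s$ is empty. The type of $D^j$ changes at most $2kn$ times. So there is $j\le2kn(4n+1)$ such that $D^j,\dots,D^{j+4n+1}$ all have the same type. We show that $D^{j+4n+1}$ contains every reachable configuration.

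Write $D=D^j$ and $V=\{s\mid D_s\ne\emptyset\}$. Let $E$ be the set of transitions from states $p\in V$ whose update is nonempty on the top cell of $D_p$. They end in $V$, because the type is unchanged. For $t\in E$, let $f_t(x)=\lambda x+\mu$ be the affine function on that cell, extended to all of $\mathbb R$.

For a path $\pi$ in $E$ from $p\in V$, let $f_\pi$ be the composition of these functions, and define $\mathrm{val}(\pi)=f_\pi(\sup D_p)$. Empty paths are allowed. Put $\theta_s=\sup D^{j+3n}_s$ for $s\in V$.

*Claim 1.* Let $\sigma=\beta_1^{i}\gamma\beta_2^{i'}$ be a path in $E$ ending in $s$, where $\beta_1,\beta_2$ are simple cycles or empty and $|\gamma|<n$. Then $\mathrm{val}(\sigma)\le\theta_s$.

Let $\sigma=t_1\cdots t_m$ visit the states $q_0,\dots,q_m$. Define $H_0=D_{q_0}$ and $H_h=D_{q_h}\cup R_{t_h}(H_{h-1})$. Then $H_h$ is the union of the images of $D$ under the contiguous subpaths of $\sigma$ that end at position $h$. Each such subpath consists of at most three paths of length less than $n$ and at most two powers of simple cycles. Hence
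$$D_{q_h}\subseteq H_h\subseteq D^{j+3n}_{q_h},$$
so $H_h$ has the same top cell as $D_{q_h}$. Formula (1) gives $\sup H_h\ge f_{t_h}(\sup H_{h-1})$, and the claim follows by induction.

*Claim 2.* Every path $\pi$ in $E$ ending in $s$ satisfies $\mathrm{val}(\pi)\le\theta_s$.

Call a real $v$ *critical at $s$* if $v>\theta_s$, or if some simple cycle $\beta_2$ at $s$ in $E$ has slope at least 1 and $f_{\beta_2}(v)>v$. In the second case the iterates of $f_{\beta_2}$ from $v$ tend to infinity. The critical values at $s$ form an open, upward closed set. Call a path critical if its value is critical at its last state. By Claim 1, no path $\beta_1^i\gamma$ of the form above is critical.

Suppose that a critical path exists, and let $\pi$ be a shortest one. Then $|\pi|\ge n$, so $\pi=\pi'\beta_1\gamma$ with $\beta_1$ a simple cycle and $|\gamma|<n$. Put $v=\mathrm{val}(\pi')$. The shorter path $\pi'\gamma$ is not critical, so $f_{\beta_1}(v)>v$. The path $\pi'$ is not critical either, so $f_{\beta_1}$ has slope less than 1.

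Its fixed point $v^*$ therefore satisfies $f_{\beta_1}(v)\le v^*$ and attracts every orbit. Consequently,
$$\lim_{i\to\infty}\mathrm{val}(\beta_1^i\gamma)=f_\gamma(v^*)\ge\mathrm{val}(\pi).$$
By openness, $\beta_1^i\gamma$ is critical for large $i$, a contradiction. This proves Claim 2.

For $s\in V$, let $\xi_s$ be the supremum of the values of all paths in $E$ ending in $s$. Then $\sup D_s\le\xi_s\le\theta_s$, and $f_t(\xi_p)\le\xi_q$ for every $t\in E$ from $p$ to $q$. Put $W^0_s=D_s\cup[0,\xi_s[$ for $s\in V$, and $W^0_s=\emptyset$ otherwise. Obtain $W^{i+1}$ by adding to $W^i$ its images under all transitions.

We have $D\subseteq W^i\subseteq D^{j+3n+i}$, so $W^0,\dots,W^{n+1}$ have the type of $D$. By (1) and induction, $\sup W^i_s=\xi_s$ for $s\in V$ and $i\le n+1$. In this range, each component can thus grow only once, by gaining its endpoint. Hence $W^{i+1}=W^i$ for some $i\le n$. This family contains $(p_0,x_0)$ and is closed under all transitions, so it contains every reachable configuration. ∎

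### Computing the optimal energy

The following procedure computes $\mathrm{Reach}$. Superfluous breakpoints are deleted after every operation.

1. Let $X_{pq}$ be the union of the updates of the transitions from $p$ to $q$, together with $\mathrm{Id}$ if $p=q$.
2. Compute $X^\ell$ by repeated squaring, where $\ell$ is the least power of two with $\ell\ge n$.
3. Obtain $Y$ from $X$ by adding $((X^\ell)_{qq})^*$ to each diagonal entry.
4. Compute $Y^K$ by repeated squaring, where $K$ is the least power of two with $K\ge(2kn+1)(4n+1)$.

Since $(X^\ell)_{qq}$ contains $R_\beta$ for each simple cycle $\beta$ at $q$, Proposition 12 gives $Y^K=\mathrm{Reach}$.

There are $O(\log N)$ squarings. By Lemma 3, each multiplies the maximal number of breakpoints by at most $2n^3$. So every update that occurs has $N^{O(\log N)}$ breakpoints. With few slopes, the bound is much better.

**Lemma 13.** Let $X$ be an $n\times n$ matrix of updates with $k$ breakpoints in total and $d$ distinct slopes outside $\{0,1\}$. Then each entry of $X^\ell$ has at most $(2kn\ell+2)\big((\ell+1)^d+1\big)$ breakpoints that are not superfluous.

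*Proof.* Fix a row $p$, and use the cells of the $k$ breakpoints. For each $j<\ell$ and each $q$, the top cell of $X^j_{pq}(x)$ is nondecreasing in $x$, where the empty set counts as lowest. So at most $2kn\ell+2$ points, including $0$ and $b$, cut $I$ into open intervals on which all these top cells are constant.

Fix one such interval. We show by induction on $j\le\ell$ that there is a finite family of inequalities, independent of $x$ in the interval, with
$$X^j_{pq}(x)=\bigcup_i\{y\ge0\mid y\prec_i\lambda_ix+\mu_i\},$$
where each $\lambda_i$ is a product of $j$ slopes of $X$. The case $j=0$ is clear.

For the step, apply an entry of $X$ to this set, and let $y\prec\lambda x+\mu$ be its inequality on the fixed top cell. If $\lambda=0$, the image is constant. If $\lambda>0$, then by (1) it is the union of the sets given by $y\prec_i'\lambda(\lambda_ix+\mu_i)+\mu$, where $\prec_i'$ is strict iff $\prec_i$ or $\prec$ is.

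For $j=\ell$, there are at most $(\ell+1)^d+1$ distinct slopes. For each slope we need only the weakest inequality. The upper envelope of the remaining lines has at most $(\ell+1)^d$ corners, and between corners a single inequality describes the entry. ∎

For bounded $d$, apply Lemma 13 first to the powers of $X$. Stars add only the slopes 0 and 1, so $Y$ has polynomially many breakpoints and the same bound $d$. Then apply the lemma to the powers of $Y$. It follows that every update in the procedure has polynomially many breakpoints.

### Finding lassos

Run the procedure on $\hat A$ to obtain, for each state $s$, the initial segment $D_s$ of reachable energies.

For each clause $(F,\{m_1,\dots,m_g\})$, delete the transitions of $\hat A$ that have a color in $F$, and make $g+2$ copies of the rest, called levels $0,\dots,g+1$. Every transition may stay within a level or go from level 0 to level 1. A transition with color $m_i$ may also go from level $i$ to level $i+1$. Compute the reachability relation $\Lambda_s$ from $(s,0)$ to $(s,g+1)$.

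If $(e,e)\in\Lambda_s$, then $(s,e)$ lies on a nonempty cycle that satisfies the clause. Conversely, traversing such a cycle $g+1$ times shows $(e,e)\in\Lambda_s$. By Lemma 4, the answer to the energy problem is positive iff, for some clause and some $s$,
$$\exists e\in D_s:\ (e,e)\in\Lambda_s.$$
On each cell of $\Lambda_s$, this is a system of boundedly many inequalities in one variable.

### Algorithm complexity

*Proof of Theorem 5.* The auxiliary automata above are computable in logspace. They preserve integrality and add no slopes other than 0 and 1. They are processed in parallel, each by $O(\log N)$ rounds of the operations of Lemma 3. It remains to implement one round.

Let $\kappa\ge N$ be an a priori bound on the number of breakpoints of every update that occurs. It is polynomial in cases (1) and (2), and $N^{O(\log N)}$ in case (3). Store an update as an unsorted array of length $\kappa^3$, with blanks. Each record holds a breakpoint, the inequality at that point, and the inequality immediately to its right.

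An operation first lists all candidate breakpoints from the proof of Lemma 3: old breakpoints, preimages of breakpoints, crossing points, or fixed points. Pairwise comparisons remove duplicates and find the successor of each candidate. The new inequalities are determined at the candidates and at the midpoints between them, as in that proof. Superfluous candidates are then blanked. This takes a bounded number of layers of arithmetic operations, comparisons and unbounded fan-in gates, of total size $\kappa^{O(1)}$.

The result is an array of length $\kappa^{O(1)}$ with at most $\kappa$ records. We shorten it by the hashing argument of Fredman, Komlós and Szemerédi [11]. The product of the differences of the occupied positions has $O(\kappa^2\log\kappa)$ prime divisors. So, for large $\kappa$, some prime below $\kappa^3$ divides none of these differences. Test all moduli up to $\kappa^3$ in parallel, and reduce the positions by the least one that causes no collision. The residues are hardwired, so this takes constant depth.

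Rationals are kept as unreduced fractions. Every new number arises from boundedly many old ones by boundedly many arithmetic operations. Bit lengths thus grow by a constant factor per round, and they remain polynomial in $N$ over $O(\log N)$ rounds.

In case (1), all slopes are 0 or 1, so only additions, comparisons and halvings of integers occur. Each round is in AC⁰, and the whole computation is in AC¹.

In case (2), addition, multiplication and comparison of fractions are in NC¹ [20]. Each round is in NC¹, and the whole computation is in NC².

In case (3), each round takes time $\kappa^{O(1)}=N^{O(\log N)}$. It can also be computed by a transducer using space $O(\log\kappa)=O(\log^2N)$. Composing $O(\log N)$ such transducers, and recomputing intermediate bits on demand, takes space $O(\log^3N)$. ∎

## 5 Several Clocks and LTL

The space bound lets us solve exponentially large one-clock instances in polynomial space. Following [18], say that a weighted timed automaton with several clocks has *integer resets* if every edge that resets some clocks, but not all, has an equality among the conjuncts of its guard. Each guard atom compares one clock with a natural number.

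**Corollary 14.** The following problem is PSPACE-complete. The input is a weighted timed automaton with any number of clocks, weighted edges and integer resets, numbers $c,b\in\mathbb N$, and an LTL formula over the colors. The question is whether some feasible non-Zeno run has an infinite sequence of switches whose colors satisfy the formula.

*Proof.* All clocks always have the same fractional part. Keep it in one clock $z\in[0,1]$, and store the integer parts in the location, capped just above the largest constant. An uncolored edge of weight 0 resets $z$ at $z=1$ and increments the integer parts. Original edges get the extra guard $z<1$, and they reset $z$ if they reset all clocks. All guards and invariants become constraints on $z$.

Take the product with a Büchi automaton for the formula [19], which moves and accepts only on original edges. The resulting one-clock automaton has exponential size, and its bits are computable in polynomial space. Theorem 11(3) then gives a polynomial-space algorithm. Hardness holds already without weights or timing constraints, since the existence of a path satisfying an LTL formula in a finite structure is PSPACE-hard [17]. ∎

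## 6 Conclusion

We have lowered the polynomial-time bound for ω-regular energy problems to AC¹, both for finite weighted automata and for one-clock automata without edge weights. For one-clock automata with edge weights and a weak upper bound, we have given an exact procedure in polylogarithmic space, which is in NC² for boundedly many rates.

The circuits are large, and we claim no improvement on the sequential running time of [9] for finite automata. We have also treated only the decision problem, and not trace extraction. We do not know whether the weighted-edge problem is in NC for arbitrary rates, or whether the problem for finite automata is in NL.

## References

1. S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi, J. Worrell. Coverability in 1-VASS with disequality tests. CONCUR 2020.
2. M. Baum, J. Dibbelt, T. Pajor, J. Sauer, D. Wagner, T. Zündorf. Energy-optimal routes for battery electric vehicles. *Algorithmica* 82, 2020.
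3. M. Blondin, T. Leys, F. Mazowiecki, P. Offtermatt, G. A. Pérez. Continuous one-counter automata. LICS 2021.
4. P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey. Timed automata with observers under energy constraints. HSCC 2010.
5. P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, J. Srba. Infinite runs in weighted timed automata with energy constraints. FORMATS 2008.
6. D. Cachera, U. Fahrenberg, A. Legay. An ω-algebra for real-time energy problems. *Logical Methods in Computer Science* 15(2), 2019.
7. D. Dorfman, H. Kaplan, R. E. Tarjan, M. Thorup, U. Zwick. Minimum-cost paths for electric cars. arXiv:2403.16936.
8. D. Dorfman, H. Kaplan, R. E. Tarjan, U. Zwick. Optimal energetic paths for electric cars. ESA 2023.
9. S. Dziadek, U. Fahrenberg, P. Schlehuber-Caissier. ω-Regular energy problems. arXiv:2205.04392.
10. Z. Ésik, U. Fahrenberg, A. Legay, K. Quaas. Kleene algebras and semimodules for energy problems. ATVA 2013.
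11. M. L. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with O(1) worst case access time. *Journal of the ACM* 31(3), 1984.
12. L. Hélouët, N. Markey, R. Raha. Reachability games with relaxed energy constraints. arXiv:1909.07653.
13. S. Khuller, A. Malekian, J. Mestre. To fill or not to fill: the gas station problem. *ACM Transactions on Algorithms* 7(3), 2011.
14. G. S. Lueker, N. Megiddo, V. Ramachandran. Linear programming with two variables per inequality in poly-log time. *SIAM Journal on Computing* 19(6), 1990.
15. Y. Shakiba, H. Sinclair-Banks, G. Zetzsche. A complexity dichotomy for semilinear target sets in automata with one counter. arXiv:2505.13749.
16. R. Shostak. Deciding linear inequalities by computing loop residues. *Journal of the ACM* 28(4), 1981.
17. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM* 32(3), 1985.
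18. P. V. Suman, P. K. Pandya, S. N. Krishna, L. Manasa. Timed automata with integer resets: language inclusion and expressiveness. FORMATS 2008.
19. M. Y. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.
20. H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.
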